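# A SHORT PROOF OF A WEIGHTED VARIANT OF EKELAND'S VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the variant of Ekeland's principle due to El Amrouss and Tsouli, for lower semicontinuous functions bounded below on a complete metric space. The proof consists of one recursion, one telescoping sum and one limit, and the weight need only be positive and nondecreasing. We treat the form that those authors prove and use, in which the variational inequality holds at the points of a prescribed ball that are at least as far from the base point as the point constructed. Their printed statement names a different set of points. We show that this version is false if the radius is prescribed, and we prove it if the radius may be chosen.

*Mathematics Subject Classification.* 58E30, 49J27, 54E50.

*Key words and phrases.* Ekeland's variational principle; proximal iteration; Palais–Smale condition.

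## 1. Introduction

Consider a lower semicontinuous function $\Phi$, bounded below on a complete metric space $(E,d)$, and a point $u$ with $\Phi(u)\le\inf_E\Phi+\varepsilon<\infty$. For any $\delta>0$, Ekeland's principle [3, 4] gives a point $v$ within distance $\delta$ of $u$ which minimizes
$$w\mapsto\Phi(w)+\frac{\varepsilon}{\delta}\,d(v,w).$$

Zhong [10] let the slope $\varepsilon/\delta$ depend on the distance to a base point $x_0$, under a divergence condition on the weight. Turinici [8] reduced that result to Ekeland's. El Amrouss and Tsouli [6, Theorem 2.2] obtained a local variant with slope $\varepsilon/(\delta\alpha(d(x_0,w)))$ and no divergence condition; see also [5]. Their proof introduces a partial order, shows that its sections are closed, estimates their diameters through a growth condition on $\alpha$, and applies Cantor's intersection theorem.

The closest later work known to us is Turinici's chapter [9], which, as we recall its abstract, announces a simplified derivation of the principle in [5]. We have not been able to consult its text. We therefore make no step-by-step comparison with it and claim no priority for weakening the hypotheses.

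In this note each new point approximately minimizes the *perturbed* function centred at the previous point. The variational inequality is then just the limit of the inequalities that define the sequence. No order relation, closedness of sections or diameter estimate is needed, and neither Ekeland's principle nor an ordering principle such as [2] is invoked. The continuity and growth assumptions on $\alpha$ disappear, as does the restriction on the radius.

The step we use is the familiar inexact proximal step, whose connection with Ekeland's principle appears in the work of Attouch and Soubeyran [1]. The telescoping estimate is classical [4], and the requirement that the sequence never move closer to $x_0$ comes from [6].

Section 2 contains the proof and deals with the discrepancy in the printed statement of [6]. Section 3 recovers the existence results of that paper.

## 2. Variants of Ekeland's variational principle

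We first fix the class of weights.

**Definition 2.1.** A *weight* is a nondecreasing function $\alpha:[0,\infty[\,\to\,]0,\infty[$.

In [6] the weight must also be continuous and a *comparison function of order $k$*: for each $q\ge k$ there are $c_1,c_2\ge0$ with $\alpha((t+1)s)\le(c_1s^q+c_2)\,\alpha(t)$ for all $s,t\ge0$. For example, $(1+s)^k$ with $k\ge0$ has both properties, whereas the weight $e^s$ is not a comparison function.

Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. Once a base point $x_0$ is fixed, we write $|x|=d(x_0,x)$.

**Theorem 2.2.** *Let $(E,d)$ be a complete metric space, $x_0\in E$, and $\alpha$ a weight. Let $\Phi:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Let $\varepsilon,\delta,\gamma>0$, and let $u\in E$ satisfy*
$$\Phi(u)\le\inf_E\Phi+\varepsilon<\infty .$$
*Then there is a sequence $(z_n)_{n\ge1}$, converging to a point $v$, such that*

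(i) *$z_1=u$ and $z_n\in\bar B(u,\gamma)$ for all $n$;*

(ii) *$(|z_n|)_{n\ge1}$ is nondecreasing;*

(iii) $\displaystyle\sum_{n=1}^\infty\frac{d(z_n,z_{n+1})}{\alpha(|z_{n+1}|)}\le\delta$;

(iv) $\Phi(v)\le\Phi(u)$;

(v) $d(u,v)\le\min\{\delta\alpha(|v|),\gamma\}$;

(vi) *for every $w\in\bar B(u,\gamma)\setminus B(x_0,|v|)$,*
$$\Phi(w)\ge\Phi(v)-\frac{\varepsilon}{\delta\alpha(|w|)}\,d(v,w).$$

Since $\gamma$ is arbitrary, it may be any of the radii $\gamma(u)$ allowed in [6]. Assertion (iii) improves the bound $2\delta$ stated there.

*Proof.* Put $z_1=u$. Given $z_n\in\bar B(u,\gamma)$ with $\Phi(z_n)<\infty$, consider
$$F_n(w)=\Phi(w)+\frac{\varepsilon\,d(z_n,w)}{\delta\alpha(|w|)}\qquad\text{on}\qquad C_n=\{w\in\bar B(u,\gamma):|w|\ge|z_n|\}.$$
This function is bounded below and takes the value $\Phi(z_n)$ at $z_n\in C_n$. So we can choose $z_{n+1}\in C_n$ with
$$F_n(z_{n+1})\le\min\Big\{\Phi(z_n),\ \inf_{C_n}F_n+\frac1n\Big\}.\tag{2.1}$$
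Assertions (i) and (ii) hold by construction.

The first bound in (2.1) reads
$$\frac{\varepsilon\,d(z_n,z_{n+1})}{\delta\alpha(|z_{n+1}|)}\le\Phi(z_n)-\Phi(z_{n+1}).\tag{2.2}$$
The partial sums of the right side are at most $\Phi(u)-\inf_E\Phi\le\varepsilon$, which gives (iii). Let $r=\sup_n|z_n|\le|u|+\gamma$. As $\alpha$ is nondecreasing, (iii) yields
$$\sum_{n=1}^\infty d(z_n,z_{n+1})\le\delta\alpha(r).$$
Hence $(z_n)$ converges to some $v\in\bar B(u,\gamma)$, with $|v|=r$ and $d(u,v)\le\delta\alpha(r)$. This is (v). By (2.2) and lower semicontinuity, $\Phi(v)\le\Phi(z_n)$ for every $n$, which includes (iv).

Finally, a point $w$ as in (vi) belongs to every $C_n$, so the second bound in (2.1) gives
$$\Phi(v)\le\Phi(z_{n+1})\le F_n(z_{n+1})\le\Phi(w)+\frac{\varepsilon\,d(z_n,w)}{\delta\alpha(|w|)}+\frac1n .$$
Letting $n\to\infty$ proves (vi). $\square$

The theorem formally implies Ekeland's principle, so every self-contained proof of it must in effect prove that principle too. The proof above does so with no separate step for the weight.

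**Corollary 2.3** (Ekeland). *Let $E,\Phi,\varepsilon,\delta,u$ be as in Theorem 2.2. There is $v\in\bar B(u,\delta)$ such that $\Phi(v)\le\Phi(u)$ and*
$$\Phi(w)\ge\Phi(v)-\frac\varepsilon\delta\,d(v,w)\qquad\text{for all }w\in E.$$

*Proof.* Adjoin to $Y=\bar B(u,2\delta)$ a new point $x_0$ at distance $2\delta$ from every point of $Y$, and set $\Phi(x_0)=\Phi(u)$. Apply Theorem 2.2 in this complete metric space with $\alpha\equiv1$ and $\gamma=2\delta$. By (v), $d(u,v)\le\delta$, so $v\in Y$. Then (vi) gives the inequality on all of $Y$. If $w\in E\setminus Y$, then $d(v,w)>\delta$, and $\Phi(w)+\frac\varepsilon\delta d(v,w)\ge\inf_E\Phi+\varepsilon\ge\Phi(v)$. $\square$

The set in (vi) is the one reached in the last line of the proof of [6, Theorem 2.2] and used in [6, Lemma 3.4]. The printed statement of that theorem has instead
$$\bar B(u,\gamma)\setminus B(u,|u|).$$
Let (vi′) denote (vi) with this set. In [6] the radius $\gamma=\gamma(u)$ is prescribed, both in the proof and in the applications, but the statement can also be read as allowing it to be chosen. The next result settles (vi′) under both readings.

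**Proposition 2.4.**

(a) *If $\gamma$ is prescribed, then (v) and (vi′) may be incompatible, even under all the hypotheses of [6].*

(b) *Let $E,x_0,\alpha,\Phi,\varepsilon,\delta$ be as in Theorem 2.2. There is a function $\gamma:E\to\,]0,\infty[$, with $\gamma(u)/(1+|u|)$ bounded, such that for every $u$ as in that theorem some convergent sequence satisfies (i)–(vi) and (vi′) with $\gamma=\gamma(u)$.*

*Proof.* (a) Take $E=\{0,4,5\}\subset\mathbb R$, $x_0=u=0$, $\varepsilon=\delta=3$, $\gamma\equiv5$, and
$$\Phi(0)=3,\qquad\Phi(4)=0,\qquad\Phi(5)=2.$$
Let $\alpha$ equal $1$ on $[0,4]$, equal $6$ on $[5,\infty[$, and be affine in between. It is a continuous weight, and a comparison function because $1\le\alpha\le6$. Here (vi′) concerns every $w\in E$. The choice $v=4$ violates (v), since $4>3$. The choice $v=0$ violates (vi′) at $w=5$, since $2<3-\frac56$. The choice $v=5$ violates (vi′) at $w=4$, since $0<2-1$.

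(b) Put $\gamma(u)=|u|/2$ for $u\ne x_0$, and $\gamma(x_0)=\delta\alpha(0)$. If $u\ne x_0$, the set in (vi′) is empty and Theorem 2.2 gives the rest.

If $u=x_0$, apply Corollary 2.3 in $\bar B(u,\gamma)$ with $\delta\alpha(\gamma)$ in place of $\delta$, and take the sequence $u,v,v,\dots$. Assertions (i), (ii) and (iv) are immediate. Assertions (iii) and (v) follow from $d(u,v)\le\gamma\le\delta\alpha(|v|)$. Since $\alpha(|w|)\le\alpha(\gamma)$ on the ball, the inequality in (vi) holds on the whole ball. $\square$

**Remark 2.5.** The proof in [6] ends with a strict inequality, which is not part of the statement there. To obtain it for $w\ne v$, replace (2.1) by the classical choice [4]: take $z_{n+1}$ in $A_n=\{w\in C_n:F_n(w)\le\Phi(z_n)\}$ with $\Phi(z_{n+1})\le\inf_{A_n}\Phi+1/n$. Then (2.2) still holds, and with it (i)–(v). Summing (2.2) from $n$ onwards gives $F_n(v)\le\Phi(z_n)$.

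Suppose that $w$ lies in the set in (vi) and that $\Phi(w)+\frac{\varepsilon\,d(v,w)}{\delta\alpha(|w|)}\le\Phi(v)$. The triangle inequality and $\alpha(|w|)\ge\alpha(|v|)$ give $F_n(w)\le F_n(v)$, so $w\in A_n$ for all $n$. Hence $\Phi(v)\le\Phi(z_{n+1})\le\Phi(w)+1/n$ for all $n$, which forces $w=v$.

## 3. Applications

The results of this section are known [6, 10]. We include them to show that they follow quickly from Corollary 2.3. Throughout, $X$ is a Banach space, $\alpha$ is a weight, and $\Phi:X\to\mathbb R$ is lower semicontinuous, bounded below and Gâteaux differentiable. We put $a=\inf_X\Phi$ and $\Phi^c=\{x\in X:\Phi(x)\le c\}$.

**Definition 3.1** ([6]). Condition $(C_a^\alpha)$ holds if each sequence $(v_n)$ with $\Phi(v_n)\to a$ and $\alpha(\|v_n\|)\,\|\Phi'(v_n)\|\to0$ has a convergent subsequence.

The weights $\alpha\equiv1$ and $\alpha(s)=1+s$ give the Palais–Smale and Cerami conditions at level $a$.

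**Theorem 3.2.** *If $(C_a^\alpha)$ holds and some bounded set meets $\Phi^{a+\varepsilon}$ for every $\varepsilon>0$, then $\Phi$ attains its infimum.*

*Proof.* Choose a bounded sequence with $u_n\in\Phi^{a+1/n}$. Corollary 2.3, with $\varepsilon=1/n$ and $\delta=1$, gives $v_n\in\Phi^{a+1/n}$ with $\|v_n-u_n\|\le1$. Testing its inequality at $w=v_n+th$ and letting $t\downarrow0$ gives $\|\Phi'(v_n)\|\le1/n$. Since $\alpha(\|v_n\|)$ is bounded, $(v_n)$ has a convergent subsequence. By lower semicontinuity its limit is a minimizer. $\square$

The next proof uses a change of metric, an idea found in [7, 8].

**Theorem 3.3.** *Suppose that $\alpha$ is continuous, that $\int_1^\infty ds/\alpha(s)=\infty$, and that $(C_a^\alpha)$ holds. Then $\Phi^{a+\beta}$ is bounded for some $\beta>0$, and $\Phi$ attains its infimum.*

*Proof.* If no such $\beta$ exists, there are $u_n\in\Phi^{a+1/n}$ with $\|u_n\|\to\infty$. Put $A(s)=\int_0^s dt/\alpha(t)$, and define $R_n$ by $A(R_n)=A(\|u_n\|)+1$. Since $A$ is Lipschitz, the metric
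$$d_n(x,y)=\big|A(\|x\|)-A(\|y\|)\big|+\frac{\|x-y\|}{\alpha(R_n)}$$
is Lipschitz equivalent to the norm metric. Apply Corollary 2.3 in $(X,d_n)$ with $\varepsilon=1/n$ and $\delta=1$. We obtain $v_n\in\Phi^{a+1/n}$ with $|A(\|v_n\|)-A(\|u_n\|)|\le1$. Thus $\|v_n\|\le R_n$ and $\|v_n\|\to\infty$. For every unit vector $h$,
$$-\langle\Phi'(v_n),h\rangle\le\frac1n\limsup_{t\downarrow0}\frac{d_n(v_n,v_n+th)}{t}\le\frac1n\Big(\frac1{\alpha(\|v_n\|)}+\frac1{\alpha(R_n)}\Big)\le\frac{2}{n\,\alpha(\|v_n\|)}.$$
So $\alpha(\|v_n\|)\|\Phi'(v_n)\|\to0$, contradicting $(C_a^\alpha)$. The last assertion now follows from Theorem 3.2. $\square$

## References

[1] H. Attouch, A. Soubeyran, *Local search proximal algorithms as decision dynamics with costs to move*, Set-Valued Var. Anal. 19 (2011), 157–177.

[2] H. Brezis, F. E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. 21 (1976), 355–364.

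[3] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[4] I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) 1 (1979), 443–474.

[5] A. R. El Amrouss, *Variantes du principe variationnel d'Ekeland et applications*, Rev. Colombiana Mat. 40 (2006), 1–14.

[6] A. R. El Amrouss, N. Tsouli, *A generalization of Ekeland's variational principle with applications*, Electron. J. Differential Equations, Conf. 14 (2006), 173–180.

[7] T. Suzuki, *On the relation between the weak Palais–Smale condition and coercivity given by Zhong*, Nonlinear Anal. 68 (2008), 2471–2478.

[8] M. Turinici, *Zhong's variational principle is equivalent with Ekeland's*, Fixed Point Theory 6 (2005), 133–138.

[9] M. Turinici, *Function variational principles and normed minimizers*, in: Computational Mathematics and Variational Analysis, Springer, 2020.

[10] C.-K. Zhong, *A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity*, Nonlinear Anal. 29 (1997), 1421–1431.
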